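# Equilibrium problems with several players: existence without weak continuity under playerwise monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finitely many coupled equilibrium problems on weakly compact convex subsets of Banach spaces, with no weak continuity in the rivals' strategies. We prove that a norm-continuous variational inequality on such a product is solvable if, for any two distinct points, one block in which they differ is monotone. The block may depend on the points. We also give existence theorems for upper sign-continuous, semistrictly quasiconvex bifunctions under playerwise pseudomonotonicity or quasimonotonicity, with norm semicontinuity assumptions. In the quasimonotone case, players whose sets are not norm compact need separable sets and bifunctions continuous in the second argument.

## 1 Introduction

For $i=1,\dots,m$, let $K_i$ be a nonempty, convex, weakly compact subset of a real Banach space $X_i$. Put $K=K_1\times\dots\times K_m$ and let $f_i:K\times K_i\to\mathbb R$. We call these data a *game*, and we look for an *equilibrium*:

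$$x\in K\ \text{ such that }\ f_i(x,b)\ge 0\quad\text{for all } b\in K_i \text{ and all } i .$$

For $m=1$ this is the usual equilibrium problem. Nash equilibria for costs $u_i$ correspond to $f_i(x,b)=u_i(b,x_{-i})-u_i(x)$. Variational inequalities on $K$ correspond to $f_i(x,b)=\langle F_i(x),b-x_i\rangle$.

With one player, monotonicity can replace continuity. Monotone variational inequalities need only continuity along segments [12]. Quasimonotone ones need only upper sign-continuity [2]. The latter result was carried over to bifunctions by Bianchi and Pini [3], and then by Aussel, Cotrina and Iusem [1], who introduced E-upper sign-continuity. Refinements, including applications to quasi-equilibrium problems and games, are in [6, 7].

With several players there are two standard approaches. The first applies a fixed point theorem [11], and so needs continuity in the topology for which $K$ is compact. Here that is the weak topology, in which even the norm of a rival's strategy is discontinuous. Norm continuity and convexity are not enough (Example 3.1). The second applies the one-player theory to a weighted sum $\sum_i\lambda_if_i$, as in Rosen [17] and Konnov [15]. The sum must then be generalized monotone, or topologically pseudomonotone as in [4]. Summation also destroys quasiconvexity.

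We show that no sum is needed. Our main result, Theorem 5.1, concerns a norm-continuous map $F=(F_1,\dots,F_m)$. It says that the variational inequality on $K$ is solvable provided that

$$\text{for all } x\ne y \text{ in } K \text{ there is } i \text{ with } x_i\neq y_i \text{ and } \langle F_i(x)-F_i(y),x_i-y_i\rangle\ge0. \tag{1}$$

This is the block form of the $P_0$ property of Moré and Rheinboldt [16]; see also [9]. In finite dimensions existence on compact sets is automatic, and (1) serves other purposes. We know of no earlier existence theorem on weakly compact sets under (1) and continuity alone. The solution set need not be weakly closed, so Minty's argument does not apply directly. The proof makes the players' choices norm compact one at a time, by a hierarchy of vanishing prices.

We also prove two theorems whose monotonicity assumptions involve only signs. Both concern semistrictly quasiconvex, lower semicontinuous, E-upper sign-continuous bifunctions.

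- Theorem 4.1 treats pseudomonotone games, with only finite-dimensional semicontinuity in the rivals' strategies. It also shows that the equilibrium strategies of each player form a convex set.
- Theorem 4.2 treats quasimonotone games, with norm semicontinuity and the restrictions on noncompact players stated in the abstract. For one player and a compact set it is Proposition 5.1 of [1].

Both rest on the use of E-upper sign-continuity one player at a time, which is the subject of Section 3.

## 2 Preliminaries

Topological terms refer to the norm unless we say "weak". A function $h$ is *semistrictly quasiconvex* if it is quasiconvex and $h(b)<h(a)$ implies $h<h(a)$ on $]a,b]$. For such a function,

$$h(a)\le0 \text{ and } h(b)<0\quad\Longrightarrow\quad h<0\text{ on }]a,b]. \tag{2}$$

Following [1], a bifunction $g$ on a convex set is *E-upper sign-continuous* if

$$\big(g((1-t)a+tb,\,a)\le 0\ \ \forall t\in\,]0,1[\,\big)\ \Longrightarrow\ g(a,b)\ge0 .$$

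Player $i$ is *satisfied* at $x$ if $f_i(x,\cdot)\ge0$ on $K_i$. We write $f_i^x(a,b)=f_i((a,x_{-i}),b)$ for the bifunction of player $i$ when the rivals are fixed. We use the following assumptions, for all $i$, all $x\in K$ and all $a\in K_i$:

- $A_1$: $f_i(x,x_i)=0$.
- $A_2$: $f_i(x,\cdot)$ is semistrictly quasiconvex and lower semicontinuous.
- $A_3$: $f_i^x$ is E-upper sign-continuous on $K_i$.
- $A_4$: $z\mapsto f_i((a,z_{-i}),z_i)$ is lower semicontinuous on $K$.
- $A_4'$: the function in $A_4$ is lower semicontinuous on every product of polytopes contained in $K$.

Assumptions $A_1$–$A_3$ are those of [1]. For $m=1$, $A_4$ is part of $A_2$. Under $A_2$, $f_i(x,\cdot)$ is weakly lower semicontinuous, because its sublevel sets are closed and convex.

Call a pair $x,y\in K$ *stable* if $f_i(x,y_i)\ge0$ and $f_i(y,x_i)\ge0$ for every $i$. The game is said to be

- *quasimonotone* if, for every stable pair and every $i$, at least one of $f_i(x,y_i)$, $f_i(y,x_i)$ is zero;
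- *pseudomonotone* if, for every stable pair and every $i$, both are zero.

For $m=1$ these are the usual notions. The second is a sign analogue of column sufficiency for matrices [8]. Each property holds whenever some positively weighted sum of the $f_i$ has the corresponding one-player property. In particular, two-person zero-sum games are pseudomonotone. All these assumptions pass to the game restricted to a product of closed convex subsets.

We use the Kakutani–Fan–Glicksberg theorem [11]: a self-correspondence of a nonempty compact convex set, with closed graph and nonempty convex values, has a fixed point. We also use the KKM lemma in the following form. If $a_1,\dots,a_r$ are points and $L_1,\dots,L_r$ are closed sets with empty intersection, then there are $I\ne\emptyset$ and $a\in \operatorname{co}\{a_k:k\in I\}$ with $a\notin L_k$ for all $k\in I$.

When $K_i$ is separable, fix a dense sequence $(k_n)$ in it. For $a\in K_i$ and $0<\delta\le1$, put

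$$C_i(a,\delta)=\overline{\operatorname{co}}\,\Big\{a+\frac{\delta}{n}(k_n-a):n\ge1\Big\}.$$

The sequence in braces converges to $a$. Hence this set contains $a$ and is compact, by Mazur's theorem.

**Lemma 2.1.** *Let $K_i$ be separable and let $h:K_i\to\mathbb R$ be continuous and semistrictly quasiconvex. If $h(a)\le0$ and $h\ge0$ on $C_i(a,\delta)$, then $h\ge0$ on $K_i$.*

**Proof:** Otherwise $h(k_n)<0$ for some $n$, and (2) gives $h(a+\frac\delta n(k_n-a))<0$. □

**Lemma 2.2.** *Suppose that every $f_i(\cdot,b)$ is upper semicontinuous. Then there are nonempty separable closed convex sets $K_i'\subset K_i$ such that every equilibrium of the game restricted to $\prod K_i'$ is an equilibrium on $K$.*

**Proof:** Starting from singletons, we build increasing countable sets $B_i^n\subset K_i$. The set $B_i^{n+1}$ contains all rational convex combinations of points of $B_i^n$. For each $z\in\prod_jB_j^n$ and each rational $\rho>0$, it also contains a point $b$ with $f_i(\cdot,b)<0$ on $K\cap B(z,\rho)$, whenever such a point exists. Let $K_i'$ be the closure of $\bigcup_nB_i^n$.

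Suppose that player $i$ is not satisfied at $x\in\prod K_j'$. Then some $f_i(\cdot,b)$ is negative on $K\cap B(x,2\rho)$ for a rational $\rho>0$. Choose $z$ in some $\prod_jB_j^n$ with $\|z-x\|<\rho$. The construction provides $b'\in K_i'$ with $f_i(x,b')<0$. □

## 3 Upper sign-continuity for games

By $A_1$, $A_2$ and (2), if $f_i(x,b)<0$ then $f_i(x,\cdot)<0$ on $]x_i,b]$. Applying $A_3$ to short initial pieces of this segment, we get

$$f_i(x,b)<0\ \Longrightarrow\ f_i^x(c,x_i)>0\ \text{ for points } c\in\,]x_i,b[\ \text{ arbitrarily close to } x_i. \tag{3}$$

The compact case needs no relation between different players. The next proof combines the argument of Gale and Mas-Colell [10] with the dichotomy used in [1, 2].

**Proposition 3.1.** *Assume $A_1$–$A_4$, that every $K_i$ is compact, and that every bifunction $f_i^x$ is quasimonotone. Then the game has an equilibrium.*

**Proof:** For $a\in K_i$, the set $O_i(a)=\{x\in K:f_i^x(a,x_i)>0\}$ is open by $A_4$. On $V_i=\bigcup_aO_i(a)$, take a locally finite partition of unity $(\phi_a)$ subordinate to these sets, and put $g_i(x)=\sum_a\phi_a(x)a$. Let $G_i(x)=\{g_i(x)\}$ for $x\in V_i$, and $G_i(x)=K_i$ otherwise. The correspondence $\prod G_i$ has closed graph, so it has a fixed point $x$.

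If $x\notin V_i$, player $i$ is satisfied by (3).

If $x\in V_i$, then $x_i$ is a convex combination of points $a_1,\dots,a_r$ with $f_i^x(a_k,x_i)>0$. For $c$ near $x_i$ we have $f_i^x(a_k,c)>0$, and hence $f_i^x(c,a_k)\le0$, for all $k$. Quasiconvexity gives $f_i^x(c,x_i)\le0$. Again player $i$ is satisfied by (3). □

In a quasimonotone game satisfying $A_1$, every $f_i^x$ is quasimonotone, as one sees from pairs that differ only in coordinate $i$. That weaker property does not suffice on weakly compact sets.

**Example 3.1.** Let $K_1=K_2$ be the unit ball of $\ell^2$. The map $R(a)=(\sqrt{1-\|a\|^2},a_1,a_2,\dots)$ is a continuous self-map of the ball without fixed points (cf. [13]). The costs $u_1=\|x_1-R(x_2)\|^2$ and $u_2=\|x_2-x_1\|^2$ are continuous and strongly convex in the player's own variable. There is no Nash equilibrium.

The following lemma is a version for games of the inclusion of Minty solutions among solutions, Lemma 3.1 i) of [1].

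**Lemma 3.1.** *Assume $A_1$–$A_3$ and $A_4'$. If $x\in K$ is not an equilibrium, there are $y\in K$ and a nonempty set $T$ of players such that $f_i(y,x_i)>0$ for all $i\in T$, and every player outside $T$ is satisfied at $y$.*

**Proof:** Consider the pairs $(y,T)$ such that $f_i(y,x_i)>0$ for $i\in T$ and $y_i=x_i$ for $i\notin T$. One such pair is $(x,\emptyset)$. Choose one with $T$ maximal.

Suppose that a player $k\notin T$ is not satisfied at $y$. By (3), there are points $c$ on a segment, arbitrarily close to $y_k=x_k$, such that $y'=(c,y_{-k})$ satisfies $f_k(y',x_k)>0$. By $A_4'$, the inequalities $f_i(y',x_i)>0$, $i\in T$, persist for $c$ close to $x_k$. This contradicts maximality.

Thus all players outside $T$ are satisfied at $y$. Finally, $T\ne\emptyset$, since otherwise $y=x$ would be an equilibrium. □

## 4 Existence under sign conditions

**Theorem 4.1.** *Assume $A_1$–$A_3$ and $A_4'$, and that the game is pseudomonotone. Then the set of equilibria is nonempty and weakly compact, and its projection on each $K_i$ is convex.*

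**Proof:** Let $x$ be a point that is not an equilibrium, and take $(y,T)$ from Lemma 3.1. The set

$$W=\{z\in K: f_i(y,z_i)>0\ \ \forall i\in T\}$$

is a weak neighborhood of $x$ in $K$. No $z\in W$ satisfies $f_i(z,y_i)\ge0$ for all $i$. Indeed, the pair $z,y$ would then be stable, with $f_i(y,z_i)>0$ for $i\in T$. In particular $W$ contains no equilibrium, so the set of equilibria is weakly closed.

For each nonempty finite set $\alpha\subset K$, restrict player $i$ to the convex hull of the $i$-th coordinates of the points of $\alpha$. Proposition 3.1 gives an equilibrium $x^\alpha$ of the restricted game. With $x,y,W$ as above, $x^\alpha\notin W$ whenever $y\in\alpha$. Hence every weak cluster point of the net $(x^\alpha)$ is an equilibrium. This proves existence.

Now let $x,x'$ be equilibria and let $a\in[x_1,x_1']$. Let $z^n$ be an equilibrium of the game in which $K_1$ is replaced by $a+\frac1n(K_1-a)$.

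If $f_1(z^n,x_1)>0$, the pair $z^n,x$ would be stable and would violate pseudomonotonicity. The same applies to $x'$. So quasiconvexity gives $f_1(z^n,a)\le0$. If $f_1(z^n,b)<0$ for some $b\in K_1$, then (2) gives $f_1(z^n,a+\frac1n(b-a))<0$, which is impossible.

Hence $z^n$ is an equilibrium on $K$. A weak cluster point of $(z^n)$ is an equilibrium with first coordinate $a$. The other players are treated in the same way. □

For two-person zero-sum games this gives Sion's saddle point theorem [18] on weakly compact sets, in the case where the payoff is semistrictly quasiconvex–quasiconcave and continuous on products of polytopes.

In the quasimonotone case the set of equilibria need not be closed, even for one player (Example 5.1 of [1]). So we argue without passing to a limit.

**Theorem 4.2.** *Assume $A_1$–$A_4$ and that the game is quasimonotone. Suppose that, for each $i$, either*

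*a) $K_i$ is compact, or*

*b) $K_i$ is separable and $f_i(x,\cdot)$ is continuous for every $x\in K$.*

*Then the game has an equilibrium. Separability can be omitted if $f_i(\cdot,b)$ is upper semicontinuous for every player $i$ and every $b\in K_i$.*

**Proof:** The last assertion follows from Lemma 2.2. For the rest we use induction on the number of noncompact sets $K_i$, starting from Proposition 3.1.

Suppose that $K_1$ is not compact. Let $\Sigma$ be the set of points of $K$ at which all players other than $1$ are satisfied. Quasimonotonicity of the game gives, for $s,s'\in\Sigma$,

$$f_1(s,s_1')>0\ \Longrightarrow\ f_1(s',s_1)\le0. \tag{4}$$

Put $L(s)=\{b\in K_1:f_1(s,b)\le0\}$, a weakly compact convex set. We claim that there are $a\in K_1$ and $\rho>0$ such that

$$a\in L(s)\quad\text{for all } s\in\Sigma \text{ with } \|s_1-a\|\le\rho. \tag{5}$$

This is clear if the sets $L(s)$, $s\in\Sigma$, have a common point. Otherwise, finitely many of them have empty intersection. The KKM lemma then gives $s^1,\dots,s^r\in\Sigma$ and $a\in\operatorname{co}\{s_1^1,\dots,s_1^r\}$ with $f_1(s^k,a)>0$ for all $k$. If $s\in\Sigma$ and $s_1$ is close to $a$, then $f_1(s^k,s_1)>0$ for all $k$. By (4), $L(s)$ contains every $s_1^k$, and hence contains $a$. This proves (5).

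Choose $\delta$ so small that $C_1(a,\delta)$ lies within distance $\rho$ of $a$. By induction, the game with $K_1$ replaced by $C_1(a,\delta)$ has an equilibrium $s$. Then $s\in\Sigma$, so $f_1(s,a)\le0$ by (5). By Lemma 2.1, player $1$ is satisfied at $s$ on the whole of $K_1$. □

**Corollary 4.2.1.** *Let the costs $u_i:K\to\mathbb R$ be continuous, and semistrictly quasiconvex in $x_i$. If the associated game is quasimonotone, it has a Nash equilibrium.*

**Proof:** Only $A_3$ needs comment. If $u_i(b,x_{-i})<u_i(a,x_{-i})$, then $u_i(c,x_{-i})<u_i(a,x_{-i})$ for $c\in\,]a,b[$. This says that $f_i^x(c,a)>0$. □

## 5 Existence for variational inequalities

In this section, except in Corollary 5.1.2, $f_i(x,b)=\langle F_i(x),b-x_i\rangle$. Condition (1) is not covered by Section 4, because an indifferent player can satisfy it on behalf of all the others.

**Example 5.1.** Let $K_1$ be the unit ball of $\ell^2$, with orthonormal basis $(e_n)$, and let $K_2=[0,1]$. The maps $F_1=0$ and $F_2(x)=x_2-\|x_1\|$ satisfy (1). The pair $(0,\frac13)$, $(e_1,\frac23)$ shows that the game is not quasimonotone. The points $(e_n,1)$ are equilibria, but their weak limit $(0,1)$ is not.

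**Theorem 5.1.** *Let $K_1,\dots,K_m$ be nonempty, convex, weakly compact subsets of real Banach spaces. Let $F_i:K\to X_i^*$ be norm-to-norm continuous maps satisfying (1). Then there is $x\in K$ such that*

$$\langle F_i(x),b-x_i\rangle\ge0\quad\text{for all } b\in K_i\text{ and all } i.$$

**Proof:** By Lemma 2.2 we may assume that each $K_i$ is separable. We shall construct compact convex sets $D_i^1\subset\dots\subset D_i^m\subset K_i$, called *levels*, and charge a price $p_k$ for the use of level $k$. As the prices of the first $l$ levels vanish, at least $l$ players will become satisfied and will use only these levels.

*Step 1. Prices.* Choose functionals $\ell_n\in X_i^*$ of norm at most one that separate the points of $K_i$, and put $\theta_i(z)=\sum_n2^{-n}\ell_n(z)^2$. This function is nonnegative, Lipschitz and strictly convex on $K_i$.

Suppose that the levels $1,\dots,l$ are defined, and let $p=(p_0,\dots,p_l)\in\,]0,1[^{\,l+1}$. For $z\in D_i^l$ put

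$$\pi_i^p(z)=\min\Big\{\sum_{k=1}^l\lambda_kp_k:\ z=\sum_{k=1}^l\lambda_kd_k,\ \ d_k\in D_i^k,\ \ \lambda_k\ge0,\ \ \sum_k\lambda_k=1\Big\}.$$

By compactness the minimum is attained, and $\pi_i^p$ is convex and lower semicontinuous. Say that player $i$ is *$p$-optimal* at $x\in K$ if $x_i\in D_i^l$ and $x_i$ minimizes

$$z\mapsto\langle F_i(x),z\rangle+p_0\theta_i(z)+\pi_i^p(z)$$

over $D_i^l$. The minimizer is unique. Adding two strict optimality inequalities, we obtain

$$i \text{ is } p\text{-optimal at } x \text{ and at } y,\ \ x_i\ne y_i\quad\Longrightarrow\quad\langle F_i(x)-F_i(y),x_i-y_i\rangle<0. \tag{6}$$

Fix an ultrafilter $\mathcal U_0$ on $]0,1[$ converging to $0$. Define ultrafilters $\mathcal U_l$ on $]0,1[^{\,l+1}$ recursively: $A\in\mathcal U_{l+1}$ if $\{q:(q,t)\in A\}\in\mathcal U_l$ for $\mathcal U_0$-almost all $t$. Every coordinate tends to $0$ along $\mathcal U_l$. For maps into a compact Hausdorff space, the limit along $\mathcal U_{l+1}$ is the iterated limit, first in $q$ and then in $t$.

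*Step 2. Construction of the levels.* Put $D_i^0=\emptyset$. Suppose that the levels up to $l$ are defined, where $0\le l<m$. Fix a set $S$ of $l$ players and $q\in\,]0,1[^{\,l+1}$.

We claim that there is $w^{S,q}\in K$ such that

$$\max_{j\notin S}\ \langle F_j(y),y_j-w_j^{S,q}\rangle\ge0\quad\text{for every } y\in K \text{ at which all } i\in S \text{ are } q\text{-optimal}. \tag{7}$$

For a nonempty finite set $\alpha\subset K$, let $P_j^\alpha$ be the convex hull of the $j$-th coordinates of its points. The Kakutani–Fan–Glicksberg theorem gives a point $x^\alpha$ with two properties: every $i\in S$ is $q$-optimal at $x^\alpha$, and for $j\notin S$ the point $x_j^\alpha\in P_j^\alpha$ minimizes $\langle F_j(x^\alpha),\cdot\rangle$ over $P_j^\alpha$.

Let $y$ be as in (7) and let $\alpha$ contain $y$. If $x^\alpha\neq y$, apply (1) to these two points. By (6), the resulting index $j$ is not in $S$. Therefore

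$$\langle F_j(y),y_j-x_j^\alpha\rangle\ge\langle F_j(x^\alpha),y_j-x_j^\alpha\rangle\ge0.$$

So $x^\alpha$ lies in the weakly closed set $\{x\in K:\max_{j\notin S}\langle F_j(y),y_j-x_j\rangle\ge0\}$. This also holds if $x^\alpha=y$. Any weak cluster point $w^{S,q}$ of $(x^\alpha)$ thus satisfies (7).

Let $w^S$ be the weak limit of $w^{S,q}$ along $\mathcal U_l$. Define the compact convex sets

$$D_i^{l+1}=\operatorname{co}\Big(D_i^l\cup\bigcup_{|S|=l}C_i(w_i^S,1)\Big).$$

*Step 3. The priced game.* For each $p\in\,]0,1[^{\,m+1}$, the Kakutani–Fan–Glicksberg theorem gives $y^p\in\prod_iD_i^m$ at which all players are $p$-optimal. Fix a representation of $y_i^p$ attaining $\pi_i^p(y_i^p)$, and let $h_i(p)$ be the highest level with positive weight in it. For $1\le l\le m$,

$$h_i(p)\le l\quad\Longrightarrow\quad i\text{ is }(p_0,\dots,p_l)\text{-optimal at } y^p. \tag{8}$$

Indeed, in that case $y_i^p\in D_i^l$, and $\pi_i^{(p_0,\dots,p_l)}\ge\pi_i^p$ on $D_i^l$, with equality at $y_i^p$.

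For $r\in\,]0,1[^{\,m-l}$, let $y(r)$ be the limit of $y^{(q,r)}$ as $q$ runs along $\mathcal U_l$. This is a *norm* limit, since $\prod_iD_i^m$ is compact. We prove the following statement by induction on $l=0,\dots,m$.

> $(H_l)$ For every $r\in\,]0,1[^{\,m-l}$ there is a set $S$ of $l$ players such that each $i\in S$ is satisfied at $y(r)$, and $h_i(q,r)\le l$ for $\mathcal U_l$-almost all $q$.

Statement $(H_0)$ is trivial. Statement $(H_m)$, in which $r$ is the empty tuple, is the theorem.

*Step 4. One more player is satisfied.* Assume $(H_l)$ with $l<m$, and fix $r\in\,]0,1[^{\,m-l-1}$. Apply $(H_l)$ to $(t,r)$ for each $t\in\,]0,1[$. There are finitely many sets of players, so a single set $S$ is obtained for $\mathcal U_0$-almost all $t$. Put $y=y(r)=\lim_t y(t,r)$. By continuity, the players in $S$ are satisfied at $y$.

From now on $p=(q,t,r)$, so that $p_{l+1}=t$. Limits and "almost all" refer to $(q,t)$ and $\mathcal U_{l+1}$. For almost all $p$ we have $h_i(p)\le l$ for every $i\in S$. By (8) and (7), there is a fixed $j\notin S$ with

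$$\langle F_j(y^p),y_j^p-w_j^{S,q}\rangle\ge0\quad\text{for almost all } p.$$

Write $w=w_j^S$. We have $y^p\to y$ and $F_j(y^p)\to F_j(y)$ in norm, while $w_j^{S,q}$ is bounded and tends weakly to $w$. Hence

$$\langle F_j(y),w-y_j\rangle\le0. \tag{9}$$

For $z\in D_j^{l+1}$ we have $\pi_j^p(z)\le t$. So $p$-optimality gives

$$\langle F_j(y^p),z-y_j^p\rangle\ge-p_0\theta_j(z)-t .$$

In the limit, $\langle F_j(y),z-y_j\rangle\ge0$ on $D_j^{l+1}$, which contains $C_j(w,1)$. By (9) and Lemma 2.1, player $j$ is satisfied at $y$. Combining this with (9), we also get

$$\langle F_j(y),w-d\rangle\le0\quad\text{for all } d\in K_j. \tag{10}$$

*Step 5. This player uses no higher level.* Suppose that the chosen representation of $y_j^p$ gives weight $\lambda>0$ to a point $d\in D_j^k$ with $k>l+1$. Replace $d$ by $w\in D_j^{l+1}$, and merge this term with the term of level $l+1$. The resulting point $z=y_j^p+\lambda(w-d)$ lies in $D_j^m$, and

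$$\pi_j^p(z)\le\pi_j^p(y_j^p)+\lambda(t-p_k).$$

Let $\Delta$ be the diameter of $K_j$ and let $M$ be a Lipschitz constant of $\theta_j$. Compare $y_j^p$ with $z$, divide by $\lambda$, and use (10). This gives

$$p_k\ \le\ \langle F_j(y^p),w-d\rangle+p_0M\Delta+t\ \le\ \Delta\,\|F_j(y^p)-F_j(y)\|+p_0M\Delta+t .$$

The right side tends to $0$. The left side is one of the finitely many fixed positive coordinates of $r$. Hence $h_j(p)\le l+1$ for almost all $p$.

Thus $S\cup\{j\}$ has the properties required in $(H_{l+1})$. □

The next example has fully coupled players, and no choice of weights brings it under the aggregated conditions mentioned in the introduction.

**Example 5.2.** Let $K_1=K_2=K_3$ be the ball of radius $2$ in $\ell^2$ and let $e=e_1$. With indices modulo $3$, put

$$F_i(x)=\|x_{i+1}\|^4x_i-e .$$

Write $s_i=\|x_i\|^2$ and $s_i'=\|y_i\|^2$. Then

$$2\langle F_i(x)-F_i(y),x_i-y_i\rangle=(s_{i+1}^2+s_{i+1}'^2)\|x_i-y_i\|^2+(s_{i+1}^2-s_{i+1}'^2)(s_i-s_i').$$

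If $s=s'$, this is nonnegative for all $i$. Otherwise, since the cycle is odd, some $i$ has $s_i\ne s_i'$ and $(s_i-s_i')(s_{i+1}-s_{i+1}')\ge0$. So (1) holds.

Let $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ have positive entries. On the points $(t_1e,t_2e,t_3e)$, the map $F$ vanishes at $t=(1,1,1)$. Its Jacobian $A$ there has an eigenvalue with real part $-1$. Hence $v^\top\Lambda Av<0$ for some $v\in\mathbb R^3$. The points $t=(1,1,1)\pm\varepsilon v$, for small $\varepsilon$, show that $\Lambda F$ is not quasimonotone.

Nor is $\Lambda F$ topologically pseudomonotone. The points $x^n=(e_n,0,e)$ tend weakly to $x=(0,0,e)$, and $\langle\Lambda F(x^n),x^n-x\rangle\to0$. But for $y=(0,0,2e)$,

$$\lim_n\langle\Lambda F(x^n),x^n-y\rangle=0<\lambda_3=\langle\Lambda F(x),x-y\rangle .$$

**Corollary 5.1.1.** *Let $K_1,\dots,K_m$ be nonempty, bounded, closed, convex subsets of Hilbert spaces, and let $R:K\to K$ be continuous. Suppose that for all $x\ne y$ there is $i$ with $x_i\ne y_i$ and $\|R_i(x)-R_i(y)\|\le\|x_i-y_i\|$. Then $R$ has a fixed point.*

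**Proof:** The maps $F_i(x)=x_i-R_i(x)$ satisfy (1). Apply Theorem 5.1 and take $b=R_i(x)$. □

For $m=1$ this is Browder's theorem [5]. Earlier results on products, such as [14], assume nonexpansiveness for a fixed norm on the product. Every map that is nonexpansive for a monotone norm of $(\|x_1\|,\dots,\|x_m\|)$ satisfies our hypothesis.

Theorems 4.1 and 5.1 together also cover nonsmooth convex bifunctions in Hilbert spaces.

**Corollary 5.1.2.** *Let the $X_i$ be Hilbert spaces. Assume $A_1$, that each $f_i(x,\cdot)$ is convex and continuous, and that $f_i(x^n,\cdot)\to f_i(x,\cdot)$ uniformly on $K_i$ whenever $x^n\to x$. Suppose that*

$$\text{for all } x\ne y \text{ there is } i \text{ with } x_i\ne y_i \text{ and } f_i(x,y_i)+f_i(y,x_i)\le0. \tag{11}$$

*Then the game has an equilibrium.*

**Proof:** For $c\in K$ put $g_i(x,b)=f_i(x,b)+\langle x_i-c_i,b-x_i\rangle$. These functions are jointly continuous and satisfy $A_1$, $A_2$ and $A_4$.

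They also satisfy $A_3$. If $g_i^x(a,b)<0$, then $g_i^x(a',b)<0$ for $a'\in\,]a,b[$ near $a$. Since $g_i^x(a',a')=0$, (2) forces $g_i^x(a',a)>0$.

For $x\neq y$, the index in (11) satisfies $g_i(x,y_i)+g_i(y,x_i)<0$. So there is no stable pair of distinct points for $(g_i)$. By Theorem 4.1, this game has exactly one equilibrium $J(c)$.

For $x=J(c)$ and $x'=J(c')$, adding the equilibrium inequalities gives, for all $i$,

$$f_i(x,x_i')+f_i(x',x_i)\ge\|x_i-x_i'\|^2-\langle c_i-c_i',x_i-x_i'\rangle. \tag{12}$$

If $x\ne x'$, then (11) gives $i$ with $0<\|x_i-x_i'\|\le\|c_i-c_i'\|$. So $J$ satisfies the inequality required in Corollary 5.1.1, the case $x=x'$ being trivial.

It remains to prove that $J$ is continuous. Let $c^n\to c$, $x^n=J(c^n)$ and $x=J(c)$, and suppose that $x^n\not\to x$. Along a subsequence, there are a proper subset $S$ of players and $\eta>0$ such that $x_i^n\to x_i$ for $i\in S$ and $\|x_i^n-x_i\|\ge\eta$ for $i\notin S$.

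Let $y^n$ agree with $x^n$ on $S$ and with $x$ elsewhere, so that $y^n\to x$. Apply (11) to $x^n$ and $y^n$. Along a further subsequence it gives a fixed $i\notin S$ with

$$0\ge f_i(x^n,x_i)+f_i(y^n,x_i^n)=f_i(x^n,x_i)+f_i(x,x_i^n)+o(1)\ge\eta^2+o(1),$$

where the last inequality is (12). This is a contradiction.

By Corollary 5.1.1, $J$ has a fixed point, and it is an equilibrium of the original game. □

Quasimonotonicity of the game and condition (11) have a common weakening: for all $x\ne y$ there is $i$ with $x_i\ne y_i$ and $\min\{f_i(x,y_i),f_i(y,x_i)\}\le0$. We do not know whether this condition suffices for existence when the data are norm-continuous.
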